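# Nonnegative Redundancy Measures Are Asymptotically Blind to Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redundancy measure of Williams and Beer has long been criticized for detecting that sources carry the same *amount* of information rather than the *same* information. We show that, over many independent trials, this is a consequence of nonnegativity itself. Consider any redundancy measure for finite variables that depends only on the joint distribution of the target and the sources being compared, ignores the labels of outcomes, and has nonnegative atoms in every system with three predictors. We first prove that the redundancy of two sources depends only on their separate distributions with the target. We then prove that two sources observing identically distributed features of the target through the same channel have only $o(m)$ bits of unique information over $m$ trials, even if the features are independent. Three is the smallest number of predictors for which either statement holds. Finally, among measures that add over independent identically distributed trials, we find the exact range of the unique information, and we characterize those that are nonnegative for every number of predictors.

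## I. Introduction

Shannon's mutual information says how much a source reveals about a target. It does not say whether two sources reveal the same thing. Williams and Beer [1] proposed to answer this second question with a measure of redundancy, from which the total information is divided into redundant, unique and synergistic atoms. Their measure $I_{\min}$ makes every atom nonnegative, for any number of predictors. However, if the target consists of two independent bits and each source sees one of them, $I_{\min}$ declares the sources completely redundant. Harder, Salge and Polani [2] concluded that it compares amounts of information where it should compare content. Many alternatives have since been proposed [3].

Two kinds of result have come from this effort. For two predictors the defect can be repaired: the measure of Bertschinger, Rauh, Olbrich, Jost and Ay [4] is nonnegative, adds over independent systems, and gives the two bits zero redundancy. For three predictors, Rauh et al. [5] showed that exactly zero redundancy is incompatible with nonnegative atoms. Later work has sharpened this obstruction and shown that chain rules also conflict with nonnegativity [6–8].

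Each of these theorems excludes a particular identity. They leave room for a nonnegative measure that registers content only in part, for instance by giving independent features half the redundancy of identical ones. Such a measure would still answer the question for which the decomposition was designed.

Here we show that no measure of the usual kind, as defined in Section II, can sustain such a distinction over many trials. We assume nonnegativity only for three predictors, and we assume no continuity, convexity or chain rule. From this we derive that pairwise redundancy ignores the correlation between the sources given the target. We then show that, to leading order in the number of trials, it also ignores which of two identically distributed features a source observes. If the measure adds over trials, the conclusion is exact for a single trial, and the two independent bits must be fully redundant. Finally, we describe the additive measures that remain.

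## II. The Structure of Nonnegative Redundancy

Variables are finite unless stated otherwise, and logarithms are binary. A *redundancy measure* assigns a number $I_\cap(S;A_1,\dots,A_k)$ to any target $S$ and sources $A_1,\dots,A_k$, subject to three conditions.

1. The number depends only on the joint distribution of $(S,A_1,\dots,A_k)$. It is unchanged if the sources are reordered or the outcomes of any variable are relabeled.
2. $I_\cap(S;A)=I(S;A)$.
3. A source may be dropped if another source in the collection is a function of it.

Given predictors $R_1,\dots,R_n$, each nonempty group of predictors is treated as a single source. The antichains of groups are ordered by $\alpha\preccurlyeq\beta$ if every member of $\beta$ contains a member of $\alpha$. As in [1], the atoms $\Pi$ are defined by
$$I_\cap(S;\beta)=\sum_{\alpha\preccurlyeq\beta}\Pi(\alpha).$$
We call the measure *$n$-nonnegative* if all atoms are nonnegative in every system with $n$ predictors.

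We write $S^m,A^m$ for the results of $m$ independent trials. The measure is *extensive* if
$$I_\cap(S^m;A_1^m,\dots,A_k^m)=m\,I_\cap(S;A_1,\dots,A_k).$$
Many two-source measures are extensive, although $I_{\min}$ is not [9].

It is convenient to work with the unique information and its symmetrization,
$$u(A\setminus B)=I(S;A)-I_\cap(S;A,B),\qquad d(A,B)=u(A\setminus B)+u(B\setminus A).$$
Our results on pairs of sources use nonnegativity only through the following three inequalities. All proofs are in Appendix B.

**Lemma 1.** *If $I_\cap$ is $n$-nonnegative for some $n\ge3$, then*
$$0\le u(A\setminus B)\le I(S;A\mid B),\tag{1}$$
$$u(A\setminus C)\le u(A\setminus B)+u(B\setminus C),\tag{2}$$
*and, whenever $B$ is a function of $B'$ and $C$ is a function of $C'$,*
$$u(B\setminus C)+u(B'\setminus C')\le u(B\setminus C')+u(B'\setminus C).\tag{3}$$

The triangle inequality (2) is known to hold for the measure of [4], see [10]. Inequality (3) says that the information gained in passing from $B$ to $B'$ has nonnegative overlap with that gained in passing from $C$ to $C'$. It involves four sources, but these can be encoded in three predictors by secret sharing, a tool brought to this subject by Rauh [11].

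## III. Why Redundancy Ignores Noise Correlations

The *channel* of a source $A$ is the conditional distribution $p(a\mid s)$. A *coupling* of two channels is a conditional distribution $p(a,b\mid s)$ with these marginals. We write $A\le B$ if the channel of $A$ can be obtained by random processing of the output of $B$. The unique information of [4] is
$$\widetilde{UI}(S;A\setminus B)=\min_{\text{couplings}}I(S;A\mid B).$$

That definition rests on the postulate that redundancy should not depend on the coupling. The postulate has been disputed, and several measures reject it [3, 12]. With three predictors it can no longer be rejected.

**Theorem 1.** *Let $I_\cap$ be $n$-nonnegative, with $n\ge3$. For $k\le n-1$, the redundancy $I_\cap(S;A_1,\dots,A_k)$ depends only on the separate distributions of the pairs $(S,A_i)$. In particular,*
$$u(A\setminus B)\le\widetilde{UI}(S;A\setminus B),$$
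*and $u(A\setminus B)=0$ whenever $A\le B$.*

The proof moves a source to a conditionally independent copy of itself in many small steps. The information revealed by a step is quadratic in its length, so by (1) and (2) the total cost can be made arbitrarily small.

Two predictors do not suffice. The redundancy $\max\{0,\,I(S;A)+I(S;B)-I(S;A,B)\}$ has four nonnegative atoms and depends on the coupling.

## IV. Why Redundancy Is Blind to Content

Suppose that a stimulus has two identically distributed features, and that two neurons have the same tuning and the same noise. They might both respond to the first feature, or one might respond to each. A measure of content should separate these situations.

To state the result, fix a finite distribution $p$ and a finite channel $W$ with mutual information $I(p,W)$. For a target $T$, let $L(T)$ be the set of outcomes that have the same probability as the outcome that occurred. Thus $H(L(T))=0$ for a uniform target, and $H(L(S^m))=O(\log m)$ for $m$ trials of any finite target.

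**Theorem 2.** *Let $I_\cap$ be $n$-nonnegative for some $n\ge3$. Let $T_m$ be targets with $H(L(T_m))=o(m)$. Let $\varphi_m(T_m)$ and $\varphi'_m(T_m)$ be any two functions of the target, each with distribution $p^{\otimes m}$. Let $A_m$ and $B_m$ be the outputs of $W^{\otimes m}$ applied to these two functions. Then*
$$I_\cap(T_m;A_m,B_m)=m\,I(p,W)-o(m).$$

Each source carries $mI(p,W)$ bits, so all but a vanishing fraction of this information is called redundant. The two features may be identical, independent, or related in any other way.

Say that $(S,A)$ and $(S',A')$ have the same *type* if their distributions agree after relabeling the outcomes of the target and of the source.

**Corollary 1.** *Let $I_\cap$ be $n$-nonnegative, with $n\ge3$, and let $k\le n-1$. Suppose that $(S,A_i)$ and $(S',A_i')$ have the same type for each $i$, where the relabeling of the target may be different for each $i$. Then*
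$$I_\cap(S^m;A_1^m,\dots,A_k^m)-I_\cap(S'^m;A_1'^m,\dots,A_k'^m)=o(m).$$
*If $I_\cap$ is also extensive, the two redundancies are equal for a single trial.*

For an extensive 3-nonnegative measure, the two neurons are therefore completely redundant in both situations. The number three cannot be lowered, since the measure of [4] is extensive and nonnegative for two predictors, and gives independent features zero redundancy.

Barrett [13] showed that, for jointly Gaussian variables with a scalar target, nonnegative two-source measures that ignore the coupling reduce to the minimum mutual information. In that setting one source is always a degraded version of the other. Theorem 2 applies to sources that may have nothing in common.

The proof has three parts. First, we replace the features of the target by random codes. This lets us compare channels on arbitrary input spaces, including Gaussian ones, while the target remains finite.

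Second, we suppose that the unique information grows linearly, and we differentiate it with respect to the numbers of copies of the channels involved. The derivative gives a nonzero distance between channels that satisfies (2) and (3) and adds over independent systems. This step is in the spirit of the differentiation arguments used for metric embeddings [14].

Third, we show that no such distance exists. Four Gaussian channels on the plane force it to be unchanged when the signal-to-noise ratio is multiplied by $3/2$, and hence to vanish. The example exploits the fact that neither positive matrices nor channels form a lattice [15, 16].

## V. The Measures That Remain

Call a function $V(S;A)\ge0$ an *amount* if it depends only on the type of $(S,A)$, satisfies $V(S;A)\le V(S;B)$ when $A\le B$, and satisfies $V(S^m;A^m)=mV(S;A)$. Mutual information is one example. The criticism of $I_{\min}$ now becomes a characterization.

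**Theorem 3.** *A redundancy measure is extensive and $n$-nonnegative for every $n$ if and only if*
$$I_\cap(S;A_1,\dots,A_k)=\int\min_i V(S;A_i)\,d\nu(V)$$
*for a probability measure $\nu$ on amounts with $\int V(S;A)\,d\nu(V)=I(S;A)$.*

That averages of minima have nonnegative atoms goes back to [1] (see also [17]), and the passage from nonnegative atoms to a mixture follows Choquet [18]. The new point is that each $V$ can be taken to depend on the type alone. The specific information used in $I_{\min}$, by contrast, refers to a particular outcome of the target.

The minimum mutual information $\min_iI(S;A_i)$ is not the only such measure. Let $A^\dagger$ be a conditionally independent copy of $A$ given $S$. Both $I(S;A,A^\dagger)$ and $I(A;A^\dagger)$ are amounts, and their average is $I(S;A)$. Hence
$$\tfrac12\min_iI(S;A_i,A_i^\dagger)+\tfrac12\min_iI(A_i;A_i^\dagger)$$
is extensive and nonnegative for every $n$. For example, let $S$ be two fair bits, let $A$ be the first bit, and let $B$ reveal all of $S$ with probability $1/2$ and nothing otherwise. Each source carries one bit, and this measure gives them $3/4$ bit of redundancy.

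Unique information can thus survive when sources differ in the character of their noise. To say how much, define
$$U^*(A\setminus B)=\inf_{m,\pi}\frac1m\,\widetilde{UI}(S^m;A^m\setminus B^m\!\circ\pi).$$
Here $\pi$ ranges over the probability-preserving permutations of the outcomes of $S^m$, and $B^m\!\circ\pi$ is the channel of $B^m$ applied to $\pi(S^m)$. In words, $U^*$ is the unique information left when $B$ may first be redirected at any equally distributed version of the target.

**Theorem 4.** *Fix a finite system $(S,A,B)$. The values of $u(A\setminus B)$ over all extensive 3-nonnegative measures form exactly the interval*
$$\Big[\max\{0,\,I(S;A)-I(S;B)\},\ U^*(A\setminus B)\Big].$$
*Each value is attained by an extensive measure that is $n$-nonnegative for every $n$. For any 3-nonnegative measure, extensive or not, every limit point of $u(A^m\setminus B^m)/m$ lies in this interval. If $A$ and $B$ are functions of $S$, the interval is a single point.*

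In particular, the identity axiom of [2] asks that $I_\cap((A,B);A,B)=I(A;B)$, whereas every extensive 3-nonnegative measure gives $\min\{H(A),H(B)\}$.

## VI. Discussion

We asked whether a nonnegative redundancy measure can tell the same information from the same amount of information. Under the conditions of Section II, and to leading order over independent trials, it can compare the quality of two sources but not the features at which they are directed. This already follows from nonnegativity for three predictors. Among extensive measures, Theorem 4 shows that further predictors impose no further restriction on the unique information of any one pair.

The assumptions indicate the ways out. One can restrict attention to two predictors, accept negative atoms, give the outcomes of the target a structure that relabeling does not preserve, or let the redundancy of two sources depend on the surrounding system. Our theorems do not apply to such decompositions.

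Theorem 2 also allows a nonextensive measure to register content in a single trial, as $I_{\min}$ does when sources inform about different outcomes. Our proof uses compactness and gives no rate at which this sensitivity must fade. Finding that rate is a natural next problem.

## Appendix A: Standard Results

Besides basic information inequalities, we use the following facts.

**(A1)** A distribution $\mu$ on words of length $m$ can be coupled with $p^{\otimes m}$ so that the expected Hamming distance is at most $\sqrt{m\,D(\mu\|p^{\otimes m})}$ [19].

**(A2)** Every commutative semigroup has an invariant mean, that is, a positive, normalized, translation-invariant linear functional on its bounded real functions [20].

**(A3)** A finite convex function on an open convex subset of $\mathbb R^d$ is differentiable on a dense set [21, Theorem 25.5].

**(A4)** As $B$ increases in the order $\le$, the quantity $\widetilde{UI}(S;A\setminus B)$ does not increase and $I(S;B)+\widetilde{UI}(S;A\setminus B)$ does not decrease [4, 5, 10].

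## Appendix B: Supporting Proofs

### 1. The three inequalities

*Proof of Lemma 1.* Predictors that are not mentioned are taken to be constant. Regard $\Pi$ as a nonnegative measure $\mu$ on the redundancy lattice. For a group $J$ of predictors, let $E_J=\{\alpha:\alpha\preccurlyeq\{J\}\}$. These sets increase with $J$. The redundancy of a collection of groups is the measure of the intersection of their sets, so $u(J\setminus J')=\mu(E_J\setminus E_{J'})$.

Taking $A,B,C$ as predictors, (1) follows from $E_1\setminus E_2\subseteq E_{12}\setminus E_2$. Inequality (2) follows from $E_1\setminus E_3\subseteq(E_1\setminus E_2)\cup(E_2\setminus E_3)$. Together they show that appending independent noise to either argument does not change $u$.

For (3), identify the alphabets of $B'$ and $C'$ with cyclic groups, and let $\kappa_1,\kappa_2$ be independent uniform keys. Put
$$R_1=(B,B'+\kappa_1),\qquad R_2=(C,C'+\kappa_2),\qquad R_3=(\kappa_1,\kappa_2).$$
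Up to relabeling and independent noise, the groups $1,2,13,23$ are $B,C,B',C'$. The right side of (3) minus the left side is therefore
$$\mu\big((E_{13}\setminus E_1)\cap(E_{23}\setminus E_2)\big)\ge0.\qquad\square$$

For $k\le n-1$, taking $A,A',B_2,\dots,B_k$ as predictors gives in the same way
$$I_\cap(S;A,B_2,\dots,B_k)-I_\cap(S;A',B_2,\dots,B_k)\le u(A\setminus A').\tag{4}$$

Let $\mathcal S$ be the alphabet of $S$, and let $h_2$ be the binary entropy. If $P(A\ne B)\le\varepsilon\le1/2$, conditioning on whether $A=B$ in (1) gives
$$u(A\setminus B)\le\gamma(\varepsilon):=h_2(\varepsilon)+\varepsilon\log|\mathcal S|.\tag{5}$$
This bound does not depend on the alphabets of the sources.

### 2. Independence of the coupling

*Proof of Theorem 1.* We first show that $u(A\setminus A^\dagger)=0$ for a conditionally independent copy $A^\dagger$ of $A$. The walk used below combines a lifted Markov chain [22] with slice sampling [23].

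Let $A$ take $q$ values. Divide a circle into $q$ equal arcs, and choose a uniform point in the arc numbered $A$. For each $s$, approximate the conditional density of this point within total variation $\varepsilon$ by a smooth, strictly positive density $f_s$.

Now divide the circle into $K$ equal cells, where $K$ is a large multiple of $q$. The cell $Z^\circ$ of the chosen point consists of $A$ and independent noise. Let $w_s(z)$ be the mass of cell $z$ under $f_s$. Then
$$\frac{w_s(z\pm1)}{w_s(z)}=1+O(1/K),\qquad \frac{\min_z w_s(z)}{\max_z w_s(z)}\ge\delta>0,$$
with constants independent of $K$. Choose $Z_0$ with conditional distribution $w_s$ and with $P(Z_0\ne Z^\circ)\le\varepsilon$.

Given $S=s$ and the current cell $z$, a *round* proceeds as follows. Draw a height $y$ uniformly from $(0,w_s(z))$ and a direction $v$ uniformly from $\{\pm1\}$. A *move* replaces $z$ by $z+v$ if $y<w_s(z+v)$, and otherwise reverses $v$. The round has $K-1$ time slots. Independently of everything else, choose a number uniformly from $\{0,\dots,K-1\}$ and then a uniformly random set of that many slots. Move in those slots and rest in the others.

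A move is a measure-preserving bijection of $\{(z,y,v):0<y<w_s(z)\}$. Hence the state remains uniform on this set, given $S$ and the schedule. Each slot is active with probability $1/2$. So, given $S=s$ and $Z_t=z$, the next cell is $z\pm1$ with probability
$$\tfrac14\min\{1,\,w_s(z\pm1)/w_s(z)\}=\tfrac14+O(1/K),$$
and is $z$ otherwise. The divergence of this distribution from $(\frac14,\frac12,\frac14)$ is $O(K^{-2})$, so $I(S;Z_{t+1}\mid Z_t)=O(K^{-2})$. Since $I(S;Z_t)=I(S;Z_{t+1})$, inequality (1) gives
$$u(Z_t\setminus Z_{t+1})=u(Z_{t+1}\setminus Z_t)=O(K^{-2}).$$

With probability at least $\delta$, the height is below $\min_z w_s(z)$. The direction then never reverses, and the round ends at a uniform cell whatever its starting point. After $r$ rounds, the distribution of the cell given $(S,Z_0)$ is therefore within total variation $(1-\delta)^r$ of $w_s$.

Changing the final cell with at most this probability gives a variable that has conditional distribution $w_s$ and is conditionally independent of $A$. From it, reversing the initial approximation with fresh randomness produces $A^\dagger$. By (2) and (5),
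$$u(A\setminus A^\dagger)\le2\gamma(\varepsilon)+\gamma\big((1-\delta)^r\big)+O(r/K).$$
Let $K\to\infty$, then $r\to\infty$, then $\varepsilon\to0$. By symmetry, $d(A,A^\dagger)=0$.

Given two couplings of the same $k$ channels, realize them conditionally independently given $S$. Corresponding sources are at distance zero, and (4) lets us replace them one at a time. Applying (1) to the best coupling gives the remaining claims. $\square$

By Theorem 1, (2) and (5), $u$ is a continuous function of the two channel matrices for a fixed target.

We extend $u$ to channels from a finite target to standard Borel output spaces. Let $A_j,B_j$ be refining finite quantizations that generate the outputs. By (1) and (2), refinement changes $u(A_j\setminus B_j)$ by at most the increase in $I(S;A_j)+I(S;B_j)$. These values therefore converge, and common refinements show that the limit does not depend on the quantizations.

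Inequality (1), for every coupling, and inequality (2) pass to the limit. So does (3), now for any $B\le B'$ and $C\le C'$. To see this, replace $B'$ by the pair $(B,B')$ in which $B$ is produced from $B'$. This pair is at distance zero from $B'$. Do the same for $C'$, and then quantize.

### 3. Random codes

In the next three lemmas, a *channel* has a standard Borel probability space as its input, a standard Borel output space, and finite mutual information $I(A)$. We denote the input by $\omega$ and the constant channel by $\varnothing$.

A *pair* $[A,B]$ consists of two channels with the same input. Pairs are added by taking independent inputs:
$$[A,B]+[C,D]=[A\otimes C,\,B\otimes D].$$
Up to isomorphism, this addition is commutative. We abbreviate $[C,C]$ to $\langle C\rangle$.

Call a real function $F$ on pairs *admissible* if it has the following properties.

- **(a)** $F$ is unchanged when both channels are precomposed with the same measure-preserving map.
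- **(b)** $0\le F[A,B]\le I(\omega;A\mid B)$ for every coupling of $A$ and $B$.
- **(c)** $F[A,C]\le F[A,B]+F[B,C]$.
- **(d)** $F[B,C]+F[B',C']\le F[B,C']+F[B',C]$ whenever $B\le B'$ and $C\le C'$.

By (a), inputs that neither channel observes can be discarded. By (b) and (c), outputs can be relabeled, and every pair $x$ satisfies
$$|F(x+[A,B])-F(x)|\le I(A)+I(B).\tag{6}$$
If $F$ is admissible, so is $x\mapsto F(x+\langle C\rangle)$; for (b), couple the two outputs of $C$ identically. Every admissible $F$ satisfies $F[A,B]\le I(A)$, by (b) for the conditionally independent coupling.

**Lemma 2.** *Let $I_\cap$ be $n$-nonnegative for some $n\ge3$, and let $T$ be a finite target. Given a pair $[A,B]$, let $\psi$ assign to each outcome of $T$ an independent sample of $\omega$. Then*
$$F_T[A,B]=\mathbb E_\psi\,u(A\circ\psi\setminus B\circ\psi)$$
*is admissible.*

*Proof.* For fixed $\psi$, the channels $A\circ\psi$ and $B\circ\psi$ have the finite input $T$. The integrand is measurable, being a limit of continuous functions of the quantized channel matrices.

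A measure-preserving map sends independent samples to independent samples, which gives (a). Properties (c) and (d) hold for each $\psi$. For (b), note that $\omega=\psi(T)$ has the input distribution, and that $(A,B)$ depends on $(T,\psi)$ only through $\omega$. Thus (1) gives
$$F_T[A,B]\le I(T;A\mid B,\psi)\le I(T,\psi;A\mid B)=I(\omega;A\mid B).\qquad\square$$

### 4. Differentiation

Give $W$ the input distribution $p$, and put $y_0=[W,\varnothing]+[\varnothing,W]$. The pair $my_0$ consists of two copies of $W^{\otimes m}$ that observe independent inputs.

**Lemma 3.** *Suppose that admissible functions $F_m$ satisfy $F_m(my_0)\ge\theta m$ for infinitely many $m$, where $\theta>0$. Then there is a symmetric nonnegative function $\rho$ on pairs that satisfies (a), (c) and (d), together with*
$$\rho(x+y)=\rho(x)+\rho(y),\qquad\rho[W,\varnothing]\ge\theta,$$
*and, for every coupling,*
$$\rho[A,B]\le I(\omega;A\mid B)+I(\omega;B\mid A).\tag{7}$$

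*Proof.* **Step 1: small displacements.** Fix an integer $a\ge1$ and a channel $C$. Take $2(m+a)$ independent inputs. Pass from observing the first half through $W$ to observing the second half, exchanging $a$ inputs at a time. Throughout, observe $C$ on a separate input.

Each full step is the pair $ay_0+\langle C\rangle+\langle W^{\otimes m}\rangle$, apart from unobserved inputs. A final partial step costs at most $aI(W)$. By (6) and (c), for the given values of $m$,
$$\theta m-O(1)\le F_m\big((m+a)y_0+\langle C\rangle\big)\le\frac{m+a}{a}\,F_m\big(ay_0+\langle C\rangle+\langle W^{\otimes m}\rangle\big)+aI(W).$$
Along a free ultrafilter on these values of $m$, define
$$F_\infty(x)=\lim F_m(x+\langle W^{\otimes m}\rangle).$$
This function is admissible, and $F_\infty(ay_0+\langle C\rangle)\ge\theta a$ for all $a$ and $C$.

**Step 2: removing the background.** Channels, up to isomorphism, form a commutative semigroup under $\otimes$. Using (A2), let $G(x)$ be the mean of $F_\infty(x+\langle C\rangle)$ over $C$. Then $G$ is admissible, $G(ay_0)\ge\theta a$, and $G(x+\langle C\rangle)=G(x)$.

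Applying (c) with the intermediate channel $B\otimes C$ gives
$$G([A,B]+[C,D])\le G[A,B]+G[C,D].$$
Hence $f(x)=\lim_kG(kx)/k$ exists. The function $f$ is admissible and subadditive, and
$$f(kx)=kf(x),\qquad f(x+\langle C\rangle)=f(x),\qquad f(y_0)\ge\theta.$$

For any pair $x=[X,Y]$ and integer $t\ge0$, we have
$$f(2x+t[A,C])\le f(x+t[A,B])+f(x+t[B,C]).\tag{8}$$
This is (c) for the channels $X\otimes X\otimes A^{\otimes t}$, $Y\otimes X\otimes B^{\otimes t}$ and $Y\otimes Y\otimes C^{\otimes t}$. If $B\le B'$ and $C\le C'$, then (d) gives
$$f(x+t[B,C])+f(x+t[B',C'])\le f(x+t[B,C'])+f(x+t[B',C]).\tag{9}$$

**Step 3: taking the gradient.** Take any finite list of pairs $y_0,y_1,\dots,y_l$ that begins with $y_0$. For nonnegative integer vectors $z$, put $\Phi(z)=f(\sum_iz_iy_i)$. By homogeneity, subadditivity and (6), $\Phi$ extends to a convex, positively homogeneous, Lipschitz function on the nonnegative orthant. When their pairs are in the list, (8) and (9) extend to real $z$ and real $t\ge0$.

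By (A3), choose an interior point $z$ at which $\Phi$ is differentiable, and set $e(y_i)=\partial_i\Phi(z)$. On the list, $e$ has the following properties.

- It satisfies (a) and $e\langle C\rangle=0$, because $f$ is unaffected by the corresponding changes.
- It is additive. If $y_k=y_i+y_j$, then increasing $z_k$ has the same effect on $\Phi$ as increasing both $z_i$ and $z_j$.
- It satisfies (c) and (d). Differentiate (8) and (9) at $t=0$, where both are equalities, and use $\nabla\Phi(2z)=\nabla\Phi(z)$.
- It satisfies $e\le f$, by subadditivity, and $|e[A,B]|\le I(A)+I(B)$, by (6).

Euler's identity gives $\Phi(z)=\sum_iz_ie(y_i)$. Letting $z\to(1,0,\dots,0)$ and passing to a subsequence, we obtain an $e$ with all these properties and with $e(y_0)=f(y_0)$.

Each property is a closed condition on finitely many bounded values. By compactness, some $e$ defined on all pairs satisfies them all.

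Put $\rho[A,B]=e[A,B]+e[B,A]$. It inherits additivity, (a), (c) and (d). By (c), $\rho[A,B]\ge e\langle A\rangle=0$. The bound (7) follows from $e\le f$. Finally, $\rho[W,\varnothing]=e(y_0)\ge\theta$. $\square$

### 5. Four Gaussian channels

**Lemma 4.** *Let $\rho$ be symmetric, nonnegative and additive, and suppose that it satisfies (a), (c), (d) and (7). Then $\rho[W,\varnothing]=0$ for every finite channel $W$.*

*Proof.* Put $\lambda(A)=\rho[\varnothing,A]$. If $A\le B$, then (d) for the chains $\varnothing\le A$ and $A\le B$ gives $\lambda(A)+\rho[A,B]\le\lambda(B)$, since $\rho[A,A]=0$ by (7). Property (c) gives the reverse inequality. Thus
$$\rho[A,B]=\lambda(B)-\lambda(A)\qquad\text{whenever }A\le B.\tag{10}$$
In particular, $\lambda$ is monotone.

Let $N_s(\xi)$ observe a standard Gaussian $\xi$ with independent Gaussian noise of variance $1/s$, and write $\eta(s)=\lambda(N_s)$. Take independent standard Gaussians $\xi_1,\xi_2$. The variables $\xi_\pm=(\xi_1\pm\xi_2)/\sqrt2$ are also independent standard Gaussians. Consider the channels
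$$B=N_{3s/2}(\xi_+),\qquad C=N_{3s/2}(\xi_-),$$
$$B'=\big(N_{3s}(\xi_1),N_s(\xi_2)\big),\qquad C'=\big(N_s(\xi_1),N_{3s}(\xi_2)\big).$$

Add or subtract the two outputs of $B'$, or of $C'$, and divide by $\sqrt2$. The result is $\xi_\pm$ with noise of variance $\frac12(\frac1{3s}+\frac1s)=\frac2{3s}$. So each of $B,C$ lies below each of $B',C'$.

We use additivity in the coordinates $\xi_\pm$ for the first pair, and in the coordinates $\xi_1,\xi_2$ for the second. With (10), this gives
$$\rho[B,C]=2\eta(3s/2),\qquad\rho[B',C']=2\eta(3s)-2\eta(s),$$
$$\rho[B,C']=\rho[B',C]=\eta(3s)+\eta(s)-\eta(3s/2).$$
Substituting into (d) leaves
$$\eta(3s/2)\le\eta(s).$$
By (7), $0\le\eta(s)\le\frac12\log(1+s)$, which tends to zero with $s$. Iterating shows that $\eta$ vanishes identically.

Finally, realize the input of $W$ as a step function $q(\xi)$ of a standard Gaussian. By monotonicity, (10) and (7),
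$$\lambda(W)\le\lambda\big(q(\xi),N_s(\xi)\big)\le\eta(s)+H\big(q(\xi)\mid N_s(\xi)\big).$$
The right side tends to zero as $s\to\infty$, by Fano's inequality. $\square$

### 6. From random codes to given features

*Proof of Theorem 2.* We omit the index $m$. For a map $\varphi$ from the outcomes of $T$ to words of length $m$, let $X_\varphi$ be the source $W^{\otimes m}\circ\varphi$.

Let $\psi,\psi'$ be independent random maps whose values are independent samples of $p^{\otimes m}$. By Lemmas 2, 3 and 4,
$$\mathbb E\,d(X_\psi,X_{\psi'})=2F_T(my_0)=o(m).\tag{11}$$

We next show that a relabeling of the given map $\varphi$ is close to $\psi$. Given $L=L(T)$, the target is uniform on $L$. Let $\mu_L$ and $\nu_L$ be the empirical distributions of the values of $\varphi$ and $\psi$ on $L$. Since $\varphi(T)$ has distribution $p^{\otimes m}$,
$$\mathbb E\,D(\mu_L\|p^{\otimes m})=I(\varphi(T);L)\le H(L)=o(m).$$

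Write $\iota(x)=-\log p^{\otimes m}(x)$. For $x\sim p^{\otimes m}$ we have $\mathbb E|\iota(x)-mH(p)|=O(\sqrt m)$. For a fixed class $L$, condition on one of the samples and apply Jensen's inequality to the others. This gives
$$\mathbb E_\psi D(\nu_L\|p^{\otimes m})\le\mathbb E_x\log\Big(1+\frac{2^{\iota(x)}}{|L|}\Big)\le O(\sqrt m)+\big(mH(p)-\log|L|\big)_+.$$
Moreover, $\iota(\varphi(T))\le-\log P(T)=\log|L|-\log P(L)$. So the last term has expectation at most $O(\sqrt m)+H(L)=o(m)$.

By (A1) and Jensen's inequality, $\mu_L$ and $\nu_L$ can be coupled at Hamming distance $o(m)$, on average over $L$ and $\psi$. By Birkhoff's theorem, an optimal coupling of two empirical distributions on $|L|$ points is given by a permutation. Combining these permutations over all classes, we obtain for each $\psi$ a probability-preserving permutation $\pi_\psi$ of the target. The words $\varphi(\pi_\psi T)$ and $\psi(T)$ differ in $o(m)$ places on average.

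Couple the two channel outputs to agree wherever their inputs agree. Inequality (1) and Fano's inequality then give
$$\mathbb E_\psi\,d(X_{\varphi\circ\pi_\psi},X_\psi)=o(m).\tag{12}$$

Put $c(\varphi)=\mathbb E_{\psi'}\,d(X_\varphi,X_{\psi'})$. The measure ignores labels, and the distribution of $\psi'$ is invariant under permutations of the target. Hence $c(\varphi\circ\pi)=c(\varphi)$ for every probability-preserving $\pi$. By (2), (11) and (12),
$$c(\varphi)=\mathbb E_\psi\,c(\varphi\circ\pi_\psi)\le\mathbb E_\psi\,d(X_{\varphi\circ\pi_\psi},X_\psi)+\mathbb E_\psi\,c(\psi)=o(m).$$
The same holds for $\varphi'$. Therefore $d(X_\varphi,X_{\varphi'})\le c(\varphi)+c(\varphi')=o(m)$. Each source carries $mI(p,W)$ bits, and the theorem follows. $\square$

*Proof of Corollary 1.* Identify $S'$ with $S$ by one relabeling. Up to output labels, the channel of $A_i'$ is then that of $A_i$ applied to $\pi_i(S)$, for some probability-preserving $\pi_i$. Theorem 2 with $T_m=S^m$ gives $d(A_i^m,A_i'^m)=o(m)$. Replace the sources one at a time using (4). In the extensive case, divide by $m$. $\square$

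### 7. Extensive measures

*Proof of Theorem 3.* Suppose that the representation holds. Extensivity is immediate. For an amount $V$ and a level $t>0$, the groups of predictors with $V>t$ form an upward closed family. When this family is nonempty, let $\alpha_t$ be its antichain of minimal members. Then $\min_{B\in\beta}V(S;B)$ is the length of $\{t:\alpha_t\preccurlyeq\beta\}$. So $\Pi(\alpha)$ is the average length of $\{t:\alpha_t=\alpha\}$, which is nonnegative.

Conversely, let $I_\cap$ be extensive and nonnegative for every $n$. It vanishes for constant targets, and there we set $V=0$. Call two nonconstant targets *commensurable* if some powers of them are isomorphic.

Given finitely many types with commensurable targets, realize powers of them as sources $A_1,\dots,A_k$ about a single target $T$. Take these sources as predictors. Divide the measure $\mu$ from the proof of Lemma 1 by $H(T)$, and place any missing mass outside all the sets $E_i$. The indicators $\chi_i$ of these sets then satisfy, for nonempty $J$,
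$$P(\chi_i=1\text{ for all }i\in J)=\frac{I_\cap(T;(A_i)_{i\in J})}{H(T)}.$$

These numbers determine the joint distribution of the indicators. They do not depend on the realization: pass to a common power of any two realizations, and apply extensivity and Corollary 1. The distributions are therefore consistent.

Make different commensurability classes independent. Kolmogorov's theorem gives a Radon probability measure on the compact space of $\{0,1\}$-valued functions $\chi$ of types. Each condition $\chi(S;A)\le\chi(S;B)$ with $A\le B$ holds almost surely, by Theorem 1. Each condition $\chi(S^m;A^m)=\chi(S;A)$ holds almost surely, by construction. These conditions are closed, so they all hold on the support. Then $V=H(S)\chi$ is an amount and gives the representation. $\square$

*Proof of Theorem 4.* Assume that $S$ is nonconstant, the other case being trivial. The lower bound follows from (1) applied to both unique informations.

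For the upper bound, fix $l$ and a probability-preserving permutation $\pi$ of $S^l$. Let $B_\pi$ observe $\lfloor m/l\rfloor$ disjoint blocks of $S^m$, each through $B^l\circ\pi$. By Theorem 1 with a product coupling,
$$u(A^m\setminus B_\pi)\le\frac ml\,\widetilde{UI}(S^l;A^l\setminus B^l\!\circ\pi)+O(1).$$
Theorem 2, with blocks as letters, gives $u(B_\pi\setminus B^m)=o(m)$. By (2),
$$\limsup_m\frac{u(A^m\setminus B^m)}m\le U^*(A\setminus B).$$

To attain this bound, define for any target $T$ and source $C$
$$V_1(T;C)=\sup_{a,b,\pi}\frac1b\Big[a\,I(S;A)-\widetilde{UI}(S^a;A^a\setminus C^b\!\circ\pi)\Big].$$
Here $\pi$ ranges over the isomorphisms from $S^a$ to $T^b$, and $V_1=0$ if there are none. Put $V_2(T;C)=I(T;C)-V_1(T;C)$.

Both functions depend only on the type and vanish for constant $C$. Both are monotone by (A4), and hence nonnegative. Replacing $(a,b,\pi)$ by its $m$th power does not decrease the expression in the supremum, because product couplings are available. It follows that $V_1(T^m;C^m)=mV_1(T;C)$. So $V_1$ and $V_2$ are amounts.

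Apply Theorem 3 with equal weights on $2V_1$ and $2V_2$. The resulting measure $\min_iV_1+\min_iV_2$ is extensive and nonnegative for every $n$, and it has
$$u(A\setminus B)\ge V_1(S;A)-V_1(S;B)=U^*(A\setminus B).$$
The minimum mutual information attains the other endpoint, and mixtures of the two measures fill the interval.

Finally, let $A$ and $B$ be functions of $S$. Consider the words $S^m$ with given letter counts. On this set, $A^m$ and $B^m$ are uniform, on $N_A$ and $N_B$ values respectively. Order the words so that the fibers of $A^m$ are intervals, and choose $\pi$ so that the fibers of $B^m\circ\pi$ are intervals too. Each fiber of the second kind meets at most $N_A/N_B+2$ fibers of the first. Revealing the letter counts costs $O(\log m)$ bits, so
$$H(A^m\mid B^m\!\circ\pi)\le O(\log m)+\mathbb E\log\Big(\frac{N_A}{N_B}+2\Big)=m\max\{0,H(A)-H(B)\}+o(m).$$
Thus $U^*$ equals the lower endpoint. $\square$

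## References

[1] P. L. Williams and R. D. Beer, Nonnegative decomposition of multivariate information, arXiv:1004.2515 (2010).

[2] M. Harder, C. Salge and D. Polani, Bivariate measure of redundant information, Phys. Rev. E 87, 012130 (2013).

[3] A. Liardi, K. J. A. Down, G. Blackburne, M. Neri and P. A. M. Mediano, The mathematical landscape of partial information decomposition, arXiv:2603.06678 (2026).

[4] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay, Quantifying unique information, Entropy 16, 2161 (2014).

[5] J. Rauh, N. Bertschinger, E. Olbrich and J. Jost, Reconsidering unique information, arXiv:1404.3146 (2014).

[6] P. H. Matthias, A. Makkeh, M. Wibral and A. J. Gutknecht, Novel inconsistency results for partial information decomposition, arXiv:2512.16662 (2025).

[7] A. Lyu, A. Clark and N. Raviv, Structural impossibility of antichain-lattice partial information decomposition, arXiv:2604.03869 (2026).

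[8] A. J. Gutknecht, Partial information decomposition when some sources are known, arXiv:2610.33743 (2026).

[9] J. Rauh, P. K. Banerjee, E. Olbrich, G. Montúfar and J. Jost, Continuity and additivity properties of information decompositions, arXiv:2204.10982 (2022).

[10] J. Rauh, P. K. Banerjee, E. Olbrich and J. Jost, Unique information and secret key decompositions, arXiv:1901.08007 (2019).

[11] J. Rauh, Secret sharing and shared information, Entropy 19, 601 (2017).

[12] R. G. James, J. Emenheiser and J. P. Crutchfield, Unique information via dependency constraints, arXiv:1709.06653 (2017).

[13] A. B. Barrett, Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems, Phys. Rev. E 91, 052802 (2015).

[14] J. R. Lee and P. Raghavendra, Coarse differentiation and multi-flows in planar graphs, Discrete Comput. Geom. 43, 346 (2010).

[15] R. V. Kadison, Order properties of bounded self-adjoint operators, Proc. Amer. Math. Soc. 2, 505 (1951).

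[16] N. Bertschinger and J. Rauh, The Blackwell relation defines no lattice, Proc. IEEE ISIT, 2479 (2014).

[17] N. Van Santen, Y. Rosseel and D. Marinazzo, Between Hi-Fi and MMI, arXiv:2611.08131 (2026).

[18] G. Choquet, Theory of capacities, Ann. Inst. Fourier 5, 131 (1954).

[19] K. Marton, A simple proof of the blowing-up lemma, IEEE Trans. Inf. Theory 32, 445 (1986).

[20] M. M. Day, Amenable semigroups, Illinois J. Math. 1, 509 (1957).

[21] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, 1970).

[22] P. Diaconis, S. Holmes and R. M. Neal, Analysis of a nonreversible Markov chain sampler, Ann. Appl. Probab. 10, 726 (2000).

[23] R. M. Neal, Slice sampling, Ann. Statist. 31, 705 (2003).
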